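\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{{\cal R}}
\newcommand{\statement}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}

\begin{document}

\title{Propagating beliefs from arbitrary initial conditions in spin glass models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the linear stability of the paramagnetic fixed point
of belief propagation (BP) can be strengthened to convergence from every
initial condition, for two-body $\pm J$ models of large connectivity in zero
field. For random couplings on the complete graph, or on a random regular
graph of sufficiently large degree, nothing is lost. At each point inside the
paramagnetic phase, with high probability, BP converges exponentially fast
from all initial conditions, including those chosen with knowledge of the
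couplings. When only a bound on the norm of the coupling matrix is given, we
find the sharp threshold in the limit of large connectivity. For the norm of
the unbiased Sherrington-Kirkpatrick model it is $\beta J\simeq0.765$ rather
than $\beta J=1$. Between these two values, explicit couplings have a second
stable fixed point while the paramagnetic one is still stable.
\end{abstract}
\maketitle

Belief propagation (BP) links the phase diagram of a spin glass (SG) to the
behavior of an algorithm. Kabashima \cite{Kaba} linearized BP around its
paramagnetic fixed point and identified two instabilities with the
transitions to the ferromagnetic and the SG phases. That analysis concerns
small perturbations which are unrelated to the couplings. It leaves open
whether the paramagnetic phase contains other fixed points, cycles or chaotic
orbits that a well chosen initial condition would reach.

This article answers the question for two-body models of large connectivity.
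For random couplings there are no such orbits, so the two local conditions of
Ref.~\cite{Kaba} also govern the global dynamics. We also construct an example
which limits this improvement. Couplings with the same local structure and
the same spectral bound as the random ones can trap BP well inside the region
of linear stability, and we locate the exact point at which this becomes
possible.

Consider $N$ Ising spins on a simple $C$-regular graph, with Hamiltonian
\begin{equation}
{\cal H}=-\sum_{i<j}W_{ij}S_iS_j ,
\end{equation}
where $W_{ij}=W_{ji}=s_{ij}/\sqrt C$ with $s_{ij}=\pm1$ on the edges, and
$W_{ij}=0$ elsewhere. We call the couplings {\em random} if the signs are
independent with mean $J_0/\sqrt C$, where $J_0\ge0$. This is the model of
Ref.~\cite{Kaba} with $K=2$, in units where $J=1$. For $C=N-1$ it is the
Sherrington-Kirkpatrick (SK) model with binary couplings. Fix $\beta>0$ and
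put $\epsilon=\beta/\sqrt C$ and $\theta=\tanh\epsilon$. The parallel BP
update is
\begin{equation}
\hat h^{t}_{j\to i}=\tanh^{-1}\bigl(\theta s_{ij}m^{t-1}_{j\to i}\bigr),\qquad
h^t_i=\sum_{j}\hat h^t_{j\to i},\qquad
m^t_{i\to j}=\tanh\bigl(h^t_i-\hat h^t_{j\to i}\bigr),
\label{bp}
\end{equation}
where $j$ runs over the neighbors of $i$, and the estimated spin average is
$m^t_i=\tanh h^t_i$. All messages vanish at the paramagnetic fixed point.
We say that BP {\em converges globally}, with constants $B,b>0$, if
\begin{equation}
Q_t\equiv\frac1{NC}\sum_{i\to j}(m^t_{i\to j})^2\le Be^{-bt}
\quad\mbox{for all $t\ge0$ and all $(m^0_{i\to j})\in[-1,1]^{NC}$.}
\label{global}
\end{equation}
This excludes every other fixed point and every cycle.

The general criteria known to us for convergence from all initial conditions
\cite{TJ,IFW,MK} ignore the signs. For the present model they require
$(C-1)\theta<1$, that is, $\beta=O(C^{-1/2})$. Monotonicity gives more for
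ferromagnets with a positive initial condition \cite{Koehler}. State evolution
\cite{Bolthausen,BM,CT} and its long-time refinements for planted models
\cite{CFM,LFW} reach $\beta$ of order one, but they follow a prescribed
initialization. Our first result covers all initial conditions at once.
``With high probability'' (w.h.p.) refers to $N\to\infty$.

\statement{Theorem 1}{Fix $\beta$ and $J_0$. Let the couplings be random, and
let the graph be either complete or uniformly random of fixed degree
$C\ge C_0(\beta,J_0)$. If $\beta<1$ and $\beta J_0<1$, then w.h.p.\ BP
converges globally, with constants depending only on $\beta$ and $J_0$.
If $\beta>1$ or $\beta J_0>1$, then w.h.p.\ the paramagnetic fixed point is
linearly unstable.}

The last sentence is the instability predicted in Ref.~\cite{Kaba}, and is
included to show that the region is optimal. For $\beta<1$ and large $C$,
linear stability amounts to the bound $\|W\|<\beta+1/\beta$ on the operator
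norm. One might therefore hope to deduce Theorem 1 from this bound alone.
To state what the norm does give, define
\begin{equation}
A(u)=\frac{\tanh^{-1}\sqrt u}{\sqrt u}=\sum_{n\ge0}\frac{u^n}{2n+1},\qquad
\Lambda(\beta)=\min_{0\le u<1}\left\{\frac{A(u)}\beta+\beta(1-u)\right\}.
\end{equation}
Let $P$ be the adjacency matrix divided by $C$, and let $\Pi$ be the
orthogonal projection on the constant vectors.

\statement{Theorem 2}{Let $\beta<1$.

(a) If $\lambda<\Lambda(\beta)$ and $C\ge C_0(\beta,\lambda)$, then BP
converges globally on every signed $C$-regular graph with
$\|W\|\le\lambda$, with constants depending only on $\beta$ and $\lambda$.

(b) If $\lambda>\Lambda(\beta)$, there is $m_*>0$ with the following property.
For every sufficiently large odd $n$ and $C=4^n-1$, some signed complete graph
with $\|W\|\le\lambda$ has a linearly stable BP fixed point with
$m_i=m_*+O(C^{-1/2})$ for all $i$. If $\lambda\ge2$, the same holds at each
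such $C$ for a sequence of graphs with $N\to\infty$ that have $o(N)$ cycles of
each length and satisfy $\|P-\Pi\|\le2/\sqrt C$. If $\lambda<\beta+1/\beta$,
the paramagnetic fixed point of these examples is linearly stable as well.}

The function $\Lambda$ is decreasing on $(0,1]$. Since $A$ is convex with
$A'(0)=1/3$, we have $\Lambda(\beta)=\beta+1/\beta$ for $\beta^2\le1/3$ and
$\Lambda(\beta)<\beta+1/\beta$ otherwise. It reaches $2$, the limiting norm of
the unbiased SK model, at $\beta\simeq0.765$.

We begin with a deterministic criterion that serves both theorems. For vectors
indexed by sites, write $\overline{x}=N^{-1}\sum_ix_i$, $(x,y)=\overline{xy}$
and $|x|^2=(x,x)$. Products and functions of vectors are taken componentwise.
Let $G(x)=\int_0^x\tanh^{-1}v\,dv$ and $k(x)=x\tanh^{-1}x$. For
$x,y\in(-1,1)^N$ put
\begin{equation}
\cF(x,y)=\overline{G(x)}+\overline{G(y)}-\beta(x,Wy)
+\frac{\beta^2}2\left[|x|^2+|y|^2-(x^2,Py^2)\right].
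\end{equation}
Up to a constant, this is the Thouless-Anderson-Palmer (TAP) free energy
\cite{TAP} of the bipartite double of the system. Its radial derivative
$\partial_\tau\cF(\tau x,\tau y)|_{\tau=1}$ is
\begin{equation}
\cR_\beta(x,y)=\overline{k(x)}+\overline{k(y)}+\beta^2\Omega-2\beta(x,Wy),
\qquad \Omega=|x|^2+|y|^2-2(x^2,Py^2).
\end{equation}

\statement{Lemma 1}{Let $\beta<1$, $\delta>0$ and $C\ge C_0(\beta,\delta)$. If
\begin{equation}
\cR_\beta(x,y)\ge\delta(|x|^2+|y|^2)\quad\mbox{for all $x,y\in(-1,1)^N$,}
\label{radial}
\end{equation}
then BP converges globally, with constants depending only on $\beta$ and
$\delta$.}

In the proof, $c$ denotes constants depending only on $\beta$ and $\delta$.
For $|v|\le1$ we have $|\tanh^{-1}(\theta v)|\le\epsilon|v|$ and
$|\tanh^{-1}(\theta v)-\epsilon v|\le\epsilon^3|v|/3$. Taylor expansion of
eq.~(\ref{bp}) gives, for $t\ge2$,
\[
m^t_{j\to i}=m^t_j-\bigl(1-(m^t_j)^2\bigr)\hat h^t_{i\to j}
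+O\bigl((\hat h^t_{i\to j})^2\bigr),\qquad
m^{t-1}_{i\to j}=m^{t-1}_i+O\bigl(\epsilon|m^{t-2}_{j\to i}|\bigr).
\]
Hence, with an absolute constant in the error term,
\[
\hat h^{t+1}_{j\to i}=\epsilon s_{ij}m^t_j
-\epsilon^2\bigl(1-(m^t_j)^2\bigr)m^{t-1}_i
+O(\epsilon^3)\bigl(|m^t_{j\to i}|+|m^{t-1}_{i\to j}|+|m^{t-2}_{j\to i}|\bigr).
\]
Summing over $j$ and using the Cauchy-Schwarz inequality, we obtain
\begin{equation}
h^{t+1}=\beta Wm^t-V^tm^{t-1}+\rho^t,\qquad
|\rho^t|^2\le\frac cC(Q_t+Q_{t-1}+Q_{t-2}),
\label{amp}
\end{equation}
where $V^t=\beta^2P\bigl(1-(m^t)^2\bigr)$ has components in $[0,\beta^2]$.
This is the familiar two-step form of the TAP iteration
\cite{Bolthausen,BM,CT}. What matters here is that the error bound is relative
and holds on every trajectory. We also have
\begin{equation}
\bigl|\sqrt{Q_t}-|m^t|\bigr|\le\epsilon\sqrt{Q_{t-1}}\qquad(t\ge1).
\label{edge}
\end{equation}

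We use $\cF_t=\cF(m^{t+1},m^t)$ as a two-time Lyapunov function, an idea known
from the parallel dynamics of neural networks \cite{MW}. Put
$\Delta^t=m^{t+1}-m^{t-1}$. Since $\cF$ is symmetric and $G''\ge1$,
\begin{eqnarray}
\cF_t-\cF_{t-1}&\le&(h^{t+1}-\beta Wm^t+V^tm^{t-1},\Delta^t)
-\tfrac12|\Delta^t|^2+\tfrac12\bigl(V^t,(\Delta^t)^2\bigr)\nonumber\\
&\le&-\frac{1-\beta^2}4|\Delta^t|^2+\frac{|\rho^t|^2}{1-\beta^2}.
\label{descent}
\end{eqnarray}
Letting $x,y\to0$ in eq.~(\ref{radial}) gives $\beta\|W\|\le2$, so that
$\cF\le c(|x|^2+|y|^2)$. Integrating eq.~(\ref{radial}) along rays gives
$\cF\ge0$. By eq.~(\ref{amp}), the two gradients of $\cF$ at $(m^{t+1},m^t)$
are, for $t\ge3$,
\[
V^t\Delta^t+\rho^t,\qquad
V^{t-1}\Delta^{t-1}+\rho^{t-1}-\beta W\Delta^t+(V^{t+1}-V^{t-1})m^t,
\]
and $|V^{t+1}-V^{t-1}|\le2|\Delta^t|$. Now $\cR_\beta$ is the inner product of
the gradient with the position, so eq.~(\ref{radial}) implies
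\begin{equation}
|m^{t+1}|\le c\bigl(|\Delta^t|+|\Delta^{t-1}|+|\rho^t|+|\rho^{t-1}|\bigr).
\label{position}
\end{equation}
Sum eq.~(\ref{descent}) over $n+2\le t\le T$, and use eqs.~(\ref{amp}),
(\ref{edge}) and (\ref{position}). For every $n\ge0$ this gives
\[
\sum_{t=n}^{T+1}Q_t\le c\sum_{t=n}^{n+3}Q_t+\frac cC\sum_{t=n}^{T+1}Q_t .
\]
For $C\ge2c$, the tails $U_n=\sum_{t\ge n}Q_t$ are therefore at most $8c$ and
satisfy $U_n\le2c(U_n-U_{n+4})$. They decay geometrically, which proves
Lemma 1.

Theorem 2(a) follows at once. Indeed,
$2(x^2,Py^2)\le\overline{x^4}+\overline{y^4}$ and
$2(x,Wy)\le\lambda(|x|^2+|y|^2)$, while $k(x)=x^2A(x^2)$. Thus
eq.~(\ref{radial}) holds with $\delta=\beta(\Lambda(\beta)-\lambda)$.

Both inequalities just used are equalities when $x=y$ is a constant
eigenvector of $W$ with eigenvalue $\lambda$. This suggests the example for
Theorem 2(b). Label the sites by the group $(\mathbb Z_2^2)^n$ with $n$ odd.
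Let $\chi(a)=(-1)^{z(a)}$, where $z(a)$ counts the zero entries among the $n$
entries of $a$, and put $s_{ij}=\chi(i+j)$ for $i\ne j$. The Fourier transform
of $\chi$ factorizes. It equals $\pm2^n$ everywhere and $2^n$ at the origin.
Since $\chi(0)=-1$, the norm and all row sums of $\sqrt CW$ equal $2^n+1$.
Changing $\chi(a)$ from $-1$ to $1$ at some $a\ne0$ adds twice a permutation
matrix, which raises both the row sums and the norm by exactly $2$. There are
$(4^n-2^n)/2-1$ such $a$, and $\lambda>\Lambda(\beta)>1$. For large $n$ we can
therefore arrange that
\begin{equation}
W1=\lambda_C1,\qquad\|W\|\le\lambda,\qquad
\lambda-2/\sqrt C<\lambda_C\le\lambda .
\label{flat}
\end{equation}

For $\lambda\ge2$, take a random lift of this graph, in which each site is
replaced by many copies and each edge by a uniform matching carrying the same
sign. The row sums are unchanged, and the expected number of cycles of each
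length stays bounded. By the theorem of Bordenave and Collins \cite{BC}, the
new eigenvalues of a random lift of a fixed weighted graph lie w.h.p.\ within
$o(1)$ of the spectrum of its universal cover. For both the signed and the
unsigned adjacency matrix, that spectrum is $[-2\sqrt{C-1},2\sqrt{C-1}]$.
Hence w.h.p.\ the lifts satisfy eq.~(\ref{flat}) and $\|P-\Pi\|\le2/\sqrt C$.

It remains to find a stable fixed point under eq.~(\ref{flat}). Put
\[
\Psi(m)=\tanh^{-1}m+\beta^2m(1-m^2)-\beta\lambda m .
\]
The ratio $\Psi(m)/m$ is strictly convex in $m^2$, diverges as $m\to1$, and is
negative somewhere because $\lambda>\Lambda(\beta)$. Its largest zero $m_*$ is
thus positive and has $\Psi'(m_*)>0$. For given $h$ and $s=\pm1$, the
contraction $\hat h\mapsto\tanh^{-1}(\theta s\tanh(h-\hat h))$ has a unique
fixed point $\hat h_s$, which is continuous in $h$. With $m=\tanh h$ and
$w=1-m^2$, it equals $\epsilon sm-\epsilon^2mw+O(\epsilon^3)$. The messages
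$\hat h_{j\to i}=\hat h_{s_{ij}}$ form a fixed point of BP when
$h-\sum_j\hat h_{s_{ij}}$ vanishes. This quantity is the same for all $i$ and
equals $\Psi(m)+O(C^{-1/2})$, so it has a zero at $m=m_*+O(C^{-1/2})$.

An eigenvector $a$ of the update, linearized in the cavity fields
$h_i-\hat h_{j\to i}$, satisfies
\[
\zeta a_{i\to j}=d_i-c_{ij}a_{j\to i},\qquad d_i=\sum_jc_{ij}a_{j\to i},\qquad
c_{ij}=c_{ji}=\epsilon s_{ij}w+2\epsilon^2m^2w+O(\epsilon^3).
\]
Suppose that $|\zeta|\ge1$. Then
$a_{j\to i}=(\zeta d_j-c_{ij}d_i)/(\zeta^2-c_{ij}^2)$, so $d\ne0$ and
\begin{equation}
\bigl|(1-\zeta^{-1}D+\zeta^{-2}\beta^2w^2)d\bigr|\le O(C^{-1/2})|d|,
\qquad D=w(\beta W+2\beta^2m^2P).
\label{eigen}
\end{equation}
The matrix $D$ is symmetric, and $\Psi'(m_*)>0$ gives
\[
\|D\|\le w(\beta\lambda+2\beta^2m^2)<1+\beta^2w^2,
\]
with a margin that is uniform for large $C$. For real $\tau$ with
$|\tau|<1+\beta^2w^2$, the polynomial $1-\tau z+\beta^2w^2z^2$ has no zero in
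$|z|\le1$. By compactness, eq.~(\ref{eigen}) is impossible for large $C$. The
same argument with $m=0$ proves the stability of the paramagnetic point when
$\beta\lambda<1+\beta^2$. This completes the proof of Theorem 2.

For $\lambda=2$, a uniformly random gauge transformation gives the lifts the
same local limit as the random model with $J_0=0$. The correspondence between
the instability of BP and the equilibrium transition also fails for them.
For $0.9\le\beta<1$ and large $C$, the planted configuration alone gives
$N^{-1}\ln Z\ge\beta\lambda_C/2>\ln2+\beta^2/4$ for the partition function.
This exceeds the paramagnetic value $\ln2+(C/2)\ln\cosh\epsilon$. Hiding a
configuration without creating a spectral outlier is an idea used for
hardness results in Ref.~\cite{BBKMW}. Spectral conditions for Glauber
dynamics and for the free energy are studied in Refs.~\cite{EKZ,MR}.

We now turn to random couplings. The example shows that the proof must use more
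than the norm. Nor can we rely on convexity, which the TAP free energy can
lack even in the high temperature phase \cite{GSS}. We use instead that a
vector can have a large energy in a random matrix only if its components are
nearly Gaussian, in which case $\overline{k(x)}$ is large. The following
inequality expresses this balance. Let $z$ be a standard Gaussian variable,
and for $\ell\ge0$ put
\[
\phi_\ell(y)=\max_{|x|<1}\{2yx+\ell x^2-k(x)\}.
\]

\statement{Lemma 2}{If $\sigma\ge0$, $0\le\ell\le2\sigma^2$ and $h$ is real,
then
\begin{equation}
\E\,\phi_\ell(\sigma z+h)\le\sigma^2+h^2+\ell^2/4 .
\label{scalar}
\end{equation}}

Throughout the proof, $u=x^2$ and $w=1-u$. Define
\[
\kappa(x)=\tfrac12k'(x)-\ell x=x(L(u)-\ell),\qquad
L(u)=\tfrac12\bigl(A(u)+w^{-1}\bigr)=\sum_{n\ge0}\frac{n+1}{2n+1}u^n .
\]
Then $\kappa'=w^{-2}-\ell$, and $\kappa$ is convex on $[0,1)$. Let $x_1\ge0$
be its largest zero. The maximizer $X(y)=\phi_\ell'(y)/2$ is odd. For $y>0$ it
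is the inverse of $\kappa$ on $(x_1,1)$, and so it is increasing and concave
there. Put
\[
e=\E\,zX(\sigma z),\qquad q=\E\,X(\sigma z)^2,\qquad
r=\max\{1,\ 0.51+0.7\ell\}.
\]
The main step is the following implication, valid for every $\ell\ge0$:
\begin{equation}
e=\sigma>0\quad\Longrightarrow\quad
\sigma^2\le\frac{\ell}{2r},\ \mbox{ and }\ q<\frac\ell2\ \mbox{ if }\
\ell\le\frac54 .
\label{claim}
\end{equation}

Assume $e=\sigma>0$ and let $\mu=\E|z|=\sqrt{2/\pi}$. Jensen's inequality with
weight $|z|/\mu$ gives $x_0\le X(x_0)$ for $x_0=\sigma/\mu$. Thus $x_0<1$ and
$\kappa(x_0)\le x_0$, that is, $L(x_0^2)\le1+\ell$. Comparison of coefficients
gives $L(u)\ge1+(2u/3)/(1-0.9u)$. Consequently
\begin{equation}
\sigma^2\le\frac{3\ell}{\pi(1+1.35\ell)}\le\frac{\ell}{2(0.51+0.7\ell)} .
\label{jensen}
\end{equation}
This proves eq.~(\ref{claim}) for $\ell>5/4$.

Now let $\ell\le5/4$. Write $\kappa_+=\max\{\kappa,0\}$ and
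$\omega(x)=(\mu/\sigma)\exp[-\kappa_+(x)^2/2\sigma^2]$. Integrals without
limits are over $0<x<1$. We have
$e=\int\E[\,|z|;\,\sigma|z|>\kappa_+\,]=\sigma\int\omega$, so $\int\omega=1$.
The variable $X(\sigma|z|)$ has density $\omega\kappa'$ on $(x_1,1)$. On
$(0,x_1)$ the function $\omega$ is constant, while $\int_0^{x_1}\kappa'=0$ and
$\int_0^{x_1}u\kappa'=-2\int_0^{x_1}x\kappa\ge0$. Hence $\int\omega\kappa'=1$
and $\int\omega u\kappa'\ge q$. The identity
$u^2/w^2-2\ell u=1-\ell+(2u-1)\kappa'$ then yields
\begin{equation}
2q-\ell\le\int\omega\,(u^2/w^2-2\ell u).
\label{moment}
\end{equation}

Set $\Gamma=4/3-u$ and $f(x)=x^3\Gamma$, so that $f'=4u-5u^2\le4/5$. We claim
that
\begin{equation}
u^2/w^2-2\ell u<r\kappa_+\kappa'f-\ell f'/2\qquad(0<x<1).
\label{pointwise}
\end{equation}
With $v=\ell w^2$, this reads $1-5v/2<r\Gamma(L-\ell)_+(1-v)$. If $v\ge1$, then
$L\le w^{-2}\le\ell$, so the right side vanishes and the left side is
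negative. For $v<1$ we use
\[
(7/6-8v/3)(1-v)-(1-5v/2)=(1-4v)^2/6\ge0 .
\]
It is then enough to show that
\begin{equation}
r\Gamma(L-\ell)+\tfrac83\ell w^2-\tfrac76>0 .
\label{three}
\end{equation}
The left side is linear in $\ell$ on $[0,0.7]$ and concave on $[0.7,1.25]$, so
only three values of $\ell$ need checking. The series
$\Gamma L=4/3-u/9+\cdots$ has positive coefficients from second order on. This
settles $\ell=0$, and shows that $\Gamma L$ is convex in $u$. At $u=0.64$ we
have $A=\frac54\ln3$. Using $dL/du=(w^{-2}-L)/2u$, the value and the slope of
$\Gamma L$ there are $1.4390\ldots$ and $0.9797\ldots$, and the tangent line
gives $\Gamma L\ge1.79-0.98w$. Since $\Gamma=1/3+w$, the left side of
eq.~(\ref{three}) is at least
\[
0.39-1.68w+\tfrac{28}{15}w^2\quad(\ell=0.7),\qquad
0.735-3.09w+\tfrac{10}3w^2\quad(\ell=1.25).
\]
The discriminants are $2.8224-2.912$ and $9.5481-9.8$. Both are negative,
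which proves eq.~(\ref{pointwise}).

Integration by parts gives
$I\equiv\int\omega f'=\sigma^{-2}\int\omega\kappa_+\kappa'f$, so
$0\le I\le4/5$. Eqs.~(\ref{moment}) and (\ref{pointwise}) now imply
\[
2q-\ell<(r\sigma^2-\ell/2)I .
\]
For $\ell\ge0.7$ the right side is nonpositive by eq.~(\ref{jensen}). For
$\ell<0.7$ we have $r=1$ and $\sigma^2=e^2\le q$, so $(q-\ell/2)(2-I)<0$. In
both cases eq.~(\ref{claim}) follows.

We next show that $\Phi(\sigma,\ell)=\E\phi_\ell(\sigma z)-\sigma^2-\ell^2/4$
is nonpositive for all $\sigma,\ell\ge0$. This function is continuous and
tends to $-\infty$ at infinity. Suppose that its maximum is positive. At a
maximizer, with $X=X(\sigma z)$ (read as $x_1\,{\rm sgn}\,z$ if $\sigma=0$),
\[
\Phi(\sigma,\ell)+(\sigma-e)^2+(\ell/2-q)^2=e^2+q^2-\E k(X)\le\Phi(e,2q).
\]
Thus $\sigma=e$, $\ell=2q$ and $\E k(X)<e^2+q^2$. The case $\sigma=0$ would
force $X=0$ and is excluded. By eq.~(\ref{claim}), $q>5/8$ and
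$e^2\le q/1.385<0.73q$. On the other hand, $\E k(X)\ge qA(q)$ by Jensen's
inequality. The tangent to $A$ at $0.64$ has value $1.3732\ldots$ and slope
$1.097\ldots$, so $A(q)\ge q+0.73$ for $q\ge5/8$. This contradiction proves
eq.~(\ref{scalar}) for $h=0$.

Finally, let $\sigma>0$ and $\ell\le2\sigma^2$. Then $e\le\sigma$. Otherwise,
since $e$ is bounded and continuous in $\sigma$, the equation $e=\sigma$ would
have a solution with $\sigma^2>\ell/2$, contrary to eq.~(\ref{claim}). Oddness
and concavity give $X(y+h)+X(y-h)\le2X(y)$ for $y>0$. Therefore
\[
\partial_h^2\,\E\phi_\ell(\sigma z+h)=\frac2\sigma\E\,zX(\sigma z+h)
\le\frac{2e}\sigma\le2 .
\]
The first derivative vanishes at $h=0$, so eq.~(\ref{scalar}) holds for all
$h$. The case $\sigma=\ell=0$ follows from $k(x)\ge x^2$. Lemma 2 is proved.

To apply it, we compare $(x,W_0y)$ with a linear Gaussian process, where
$W_0=W-J_0P$ is the centered coupling matrix. For a nonsymmetric matrix with
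independent Gaussian entries, this is the Chevet-Gordon inequality
\cite{Gordon}. Symmetry of the matrix produces an extra term of the wrong
sign, and the loss of any constant factor would keep us from reaching
$\beta=1$. We remove this term by adapting the proof of Talagrand's positivity
principle, as presented in Chapter 3 of Ref.~\cite{Pbook}. The fact behind
this step, that a small perturbation makes overlap matrices symmetric, is due
to Panchenko \cite{Pvector}. We give a direct proof of the case needed.

\statement{Lemma 3}{Fix $J_0$, an integer $n$ and $\eta>0$. Let the couplings
be random, let $C$ and $N$ be sufficiently large, and let $\|P-\Pi\|$ be
sufficiently small. Let ${\cal T}$ be any nonempty set of pairs of vectors
$x,y$ with components in $\{j/n:|j|<n\}$, on which $q=|x|^2$, $q'=|y|^2$ and
$p=(x,y)$ are constant. Then
\begin{equation}
\E\max_{\cal T}(x,W_0y)\le\E\max_{\cal T}\{(g,x)+(g',y)\}+\eta,
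\end{equation}
where the pairs $g_i,g_i'$ are centered Gaussian, independent over $i$, with
variances $q',q$ and covariance $p$.}

For a process $Y$ on ${\cal T}$, put
$\psi(Y)=(\nu N)^{-1}\E\ln\sum_{\cal T}e^{\nu Y}$. It differs from
$\E\max Y/N$ by at most $2\ln(2n)/\nu$, and we fix $\nu$ so that this is less
than $\eta/4$. Start from $Y=N(x,W_0y)$ and replace the centered signs one at
a time by standard Gaussians. Taylor expansion to third order on each of the
$NC/2$ edges shows that $\psi$ changes by $O(\nu J_0^2/C+\nu^2/\sqrt C)$.

For two points of ${\cal T}$, written $x,y$ and $\tilde x,\tilde y$, the
resulting process has covariance
$N[(x\tilde x,P(y\tilde y))+(x\tilde y,P(y\tilde x))]$. Replacing $P$ by $\Pi$
changes $\psi$ by at most $2\nu\|P-\Pi\|$, by Gaussian interpolation. We are
left with a Gaussian process $Y_1$ of covariance
$N[(x,\tilde x)(y,\tilde y)+(x,\tilde y)(y,\tilde x)]$.

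Let $Y_0=N[(g,x)+(g',y)]$ and $Y_t=\sqrt t\,Y_1+\sqrt{1-t}\,Y_0$. Denote by
$\langle\cdot\rangle$ the average over independent replicas drawn with weight
$e^{\nu Y_t}$. Gaussian integration by parts gives
\begin{eqnarray}
\frac{d\psi(Y_t)}{dt}&=&-\frac\nu2\E\bigl\langle
[q-(x,\tilde x)][q'-(y,\tilde y)]+[p-(x,\tilde y)][p-(y,\tilde x)]
\bigr\rangle\nonumber\\
&\le&\frac\nu8\E\langle a^2\rangle,\qquad a=(x,\tilde y)-(y,\tilde x),
\label{interp}
\end{eqnarray}
since the first product is nonnegative and the second is at least $-a^2/4$.

Put $R=(x,\tilde x)+(y,\tilde y)$. Both $R$ and $R^2+a^2$ are positive
semidefinite kernels, the latter being the squared modulus of the Hermitian
product of $x+iy$ and $\tilde x+i\tilde y$. List the nonconstant monomials in
$R/2$ and $(R^2+a^2)/4$ as $K^1,K^2,\ldots$. Each is positive semidefinite,
bounded by one and constant on the diagonal. Take independent centered
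Gaussian processes $Z_j$ with covariance $K^j$, and add $\sum_j\xi_jc_jZ_j$ to
$\nu Y_t$. Here $c_j=2^{-j}N^{1/3}$, and the $\xi_j$ are independent and
uniform on $[1,2]$. The symbol $\E$ does not include the average over $\xi$.
The addition changes $\psi$ by $O(N^{-1/3})$ and preserves
eq.~(\ref{interp}). It now suffices to show that the $\xi$-average of
$\E\langle a^2\rangle$ tends to zero, uniformly in $t$ and ${\cal T}$.

Fix $j$, and regard the logarithm ${\cal L}$ of the perturbed partition
function as a function of $\xi_j\in[0,3]$. It is convex, with
${\cal L}'=c_j\langle Z_j\rangle$ and
${\cal L}''=c_j^2\langle(Z_j-\langle Z_j\rangle)^2\rangle$. Integration by
parts gives $0\le\E{\cal L}'\le6c_j^2$, and the Gaussian Poincar\'e inequality
gives ${\rm Var}\,{\cal L}=O(N)$. Bounding ${\cal L}'$ by difference quotients
of step $\tau=N^{-1/12}$, we obtain
\[
\int_1^2\E{\cal L}''\,d\xi_j\le6c_j^2,\qquad
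\int_1^2\E|{\cal L}'-\E{\cal L}'|\,d\xi_j=O(\sqrt N/\tau+\tau c_j^2)=o(c_j^2).
\]
Thus $c_j^{-1}\E\langle|Z_j-\E\langle Z_j\rangle|\rangle\to0$ on average over
$\xi$. Let $F$ be a bounded function of $d$ replicas. Integrating by parts in
$\E\langle FZ_j\rangle-\E\langle F\rangle\E\langle Z_j\rangle$, with $Z_j$
evaluated at the first replica, gives the Ghirlanda-Guerra identities
\cite{GG}
\begin{equation}
d\,\E\langle FK^j_{1,d+1}\rangle=\E\langle F\rangle\E\langle K^j_{12}\rangle
+\sum_{l=2}^d\E\langle FK^j_{1l}\rangle+o(1).
\label{gg}
\end{equation}
The subscripts label replicas. The absolute error is $o(1)$ on average over
$\xi$, uniformly in $t$, ${\cal T}$ and $|F|\le1$.

Suppose that the desired limit fails. We can then choose a sequence of $N$,
$t$, ${\cal T}$ and $\xi$ along which eq.~(\ref{gg}) holds for all $j$, while
$\E\langle a^2\rangle$ stays away from zero. Pass to a subsequence along which
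the exchangeable array $(a_{ll'}^2)$ converges in law. In the limit,
eq.~(\ref{gg}) holds with any polynomial of $a^2$ in place of $K^j$. It
therefore holds for bounded measurable functions of $a^2$ and bounded
measurable $F$ of the first $d$ rows and columns of the array.

Choose $a_0>0$ with $\alpha={\rm Prob}(|a_{12}|>a_0)>0$. Let ${\cal E}_d$ be
the event that $|a_{ll'}|>a_0$ for all $l<l'\le d$. For each $l\le d$, the
identity gives
\[
{\rm Prob}({\cal E}_d,\ |a_{l,d+1}|\le a_0)=(1-\alpha)\,{\rm Prob}({\cal E}_d)/d .
\]
Summing over $l$ shows that
${\rm Prob}({\cal E}_{d+1})\ge\alpha\,{\rm Prob}({\cal E}_d)$. So for every
$d$, some ${\cal T}$ contains $d$ points with all pairwise $|a|>a_0$. A
diagonal limit of their Gram matrices produces bounded sequences $x^l,y^l$ in
a real Hilbert space with $|(x^l,y^{l'})-(y^l,x^{l'})|\ge a_0$ for $l\ne l'$.
Take a weakly convergent subsequence, and let first $l'$ and then $l$ tend to
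infinity. The left side tends to zero. This contradiction proves Lemma 3.

We can now prove Theorem 1. Let $\beta<1$ and $\beta J_0<1$, and fix $\gamma$
with $\beta<\gamma<1$ and $\gamma J_0<1$. We show that for every $\eta>0$ and
all sufficiently large $C$, w.h.p.
\begin{equation}
\|P-\Pi\|\le\eta,\qquad\|W\|\le\gamma+1/\gamma,\qquad
\inf_{x,y}\cR_\gamma(x,y)\ge-\eta .
\label{facts}
\end{equation}
The first bound is immediate for the complete graph. For random regular graphs
it follows from Friedman's theorem \cite{Friedman}, which says that w.h.p.\
$C\|P-\Pi\|\le2\sqrt{C-1}+o(1)$.

For the second bound, let $W_{\rm u}$ be the coupling matrix with independent
unbiased signs. Then $\E(\|W_{\rm u}\|-2)_+\to0$. For the complete graph this
is the classical norm estimate for Wigner matrices \cite{FK}. For fixed $C$
the norm is bounded, and Theorem 1.2 of Ref.~\cite{MOP} gives w.h.p.\
$\sqrt C\|W_{\rm u}\|\le2\sqrt{C-1}+o(1)$, provided that every ball of some
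radius $\gg(\ln\ln N)^2$ contains at most one cycle. Random regular graphs
have this property w.h.p. A centered variable bounded by $1+J_0/\sqrt C$ is a
conditional expectation of an unbiased sign multiplied by $1+J_0/\sqrt C$.
Jensen's inequality therefore gives w.h.p.\
$\|W_0\|\le2(1+J_0/\sqrt C)+o(1)$.

Expand $(1,W_0^j1)$ as a sum over walks of length $j$. A walk contributes to
the mean only if it uses each of its edges at least twice. It then has at most
$j/2+1$ vertices, with equality only for the tour of a tree. The mean is thus
the $j$th moment of the semicircle law, up to $O(C^{-1/2})$. A pair of walks
contributing to the variance forms a connected graph with at most $j$ edges,
so the variance is $O(1/N)$. Polynomial approximation now shows the following
for each fixed $\gamma'\in(0,1)$ and $E=\gamma'+1/\gamma'$. For large $C$,
w.h.p.\ $(1,(E-W_0)^{-1}1)$ is arbitrarily close to the semicircle value
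$\gamma'$. By the rank-one perturbation formula, the top eigenvalue of
$W_0+J_0\Pi$ is then below $E$ if $J_0\gamma'<1$, and above $E$ if
$J_0\gamma'>1$. Its lowest eigenvalue is at least $-\|W_0\|$, and it differs
from $W$ by $J_0(P-\Pi)$. Taking $\gamma'$ slightly larger than $\gamma$
proves the second bound.

For the third bound, condition on the graph, and round the components of $x$
and $y$ toward zero to multiples of $1/n$. This does not increase $k$. By the
second bound, it changes the other terms of $\cR_\gamma$ by $O(1/n)$. Divide
the rounded pairs into classes ${\cal T}$ according to the joint empirical
distribution of $x_i$ and $y_i$. There are polynomially many classes in $N$.

On one class, put $M=\overline x$, $M'=\overline y$ and
$\ell=2\gamma^2\min\{q,q'\}$. The definition of $\phi_\ell$ gives
\[
2\gamma(g,x)\le\overline{k(x)}-\ell q-2M^2+\overline{\phi_\ell(\gamma g+M)},
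\]
and likewise for $y$. Lemma 2 applies with $\sigma^2=\gamma^2q'$ for $x$ and
with $\sigma^2=\gamma^2q$ for $y$. Since
$\ell(q+q')-\ell^2/2\ge2\gamma^2qq'$, we obtain
\begin{equation}
2\gamma\,\E\max_{\cal T}\{(g,x)+(g',y)\}\le
\overline{k(x)}+\overline{k(y)}+\gamma^2(q+q'-2qq')-M^2-M'^2 .
\label{energy}
\end{equation}
The mean of the couplings contributes
$2\gamma J_0(x,Py)\le M^2+M'^2+2\|P-\Pi\|$, and $\Omega$ differs from
$q+q'-2qq'$ by at most $2\|P-\Pi\|$. Changing one sign changes
$\max_{\cal T}(x,W_0y)$ by at most $4/(N\sqrt C)$. By the bounded differences
inequality, this maximum exceeds its mean by $\eta'$ with probability at most
$e^{-\eta'^2N/4}$. Choose $n$ large and $\eta'$ small. Lemma 3,
eq.~(\ref{energy}) and a union bound over the classes then give the third
bound in eq.~(\ref{facts}).

Put $\delta_0=(1-\beta/\gamma)(1-\beta\gamma)$, $\eta=\delta_0^2/4$ and
$S=|x|^2+|y|^2$. Since $\overline{k(x)}+\overline{k(y)}\ge S\ge\Omega$, the
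third bound gives
\[
\cR_\beta=\frac\beta\gamma\cR_\gamma+\Bigl(1-\frac\beta\gamma\Bigr)
\bigl[\,\overline{k(x)}+\overline{k(y)}-\beta\gamma\Omega\,\bigr]
\ge\delta_0S-\eta .
\]
This is at least $\delta_0S/2$ when $S\ge\delta_0/2$. The first two bounds
give
\[
\cR_\beta\ge\delta_0S-2(x^2,Py^2)\ge(\delta_0-S/2-\eta)S,
\]
which is at least $\delta_0S/2$ when $S\le\delta_0/2$. Thus
eq.~(\ref{radial}) holds with $\delta=\delta_0/2$, and Lemma 1 gives global
convergence.

For the instability, we use the Ihara-Bass formula (see Ref.~\cite{WF} for the
weighted version). It shows that for each eigenvalue $\lambda$ of $W$, both
roots of
\[
\zeta^2-\theta\sqrt C\lambda\zeta+(C-1)\theta^2=0
\]
are eigenvalues of BP linearized at the paramagnetic point. If $\beta>1$,
their product exceeds one for large $C$. If $\beta\le1<\beta J_0$, the
rank-one argument above with $1/J_0<\gamma'<\beta$ gives an eigenvalue that
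exceeds $\beta+1/\beta$ by a fixed amount. One root is then larger than one
for large $C$. This completes the proof of Theorem 1.

To summarize, at large connectivity the two stability conditions of
Ref.~\cite{Kaba} delimit the region where BP converges to the paramagnetic
point from every initial condition, provided that the couplings are random.
A bound on the norm guarantees this only up to $\Lambda(\beta)$. For
$\beta^2>1/3$ this falls strictly short of linear stability, and at the SK
norm the gap persists on locally tree-like expanders.

Our degree threshold $C_0$ is not explicit and depends on the distance to the
phase boundary. In particular, the case $C=4$ simulated in Ref.~\cite{Kaba}
is not covered. Whether global convergence extends to the exact stability
boundary at such small degrees remains open, as do the corresponding questions
with an external field or with multi-spin interactions.

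\end{document}
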